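# Optimal agent-wise finite-sample guarantees for black-box equilibrium seeking in Lipschitz monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an equilibrium of an $N$-agent stochastic game can be computed from $s$ shared i.i.d. samples, when the guarantee must hold for every agent. Each agent has a bounded strategy set and a bounded sampled gradient, and the sampled pseudogradient is Lipschitz in mean square. For well-conditioned strongly monotone games and $C\ln^4N\le s\le N$, the optimal error among black-box schemes making at most $\max\{s^2,N^{1/12}\}$ oracle calls is of order
$$\sqrt{\frac{\ln N}{s}}\;\ln\Big(2+\frac{\ln N}{\ln s}\Big).$$
A forward-backward (FB) scheme with lazily revised estimates attains this rate. In the same range of $s$, it attains $\sqrt{\ln N/s}\,\ln\ln N$ in merely monotone games. The lower bound combines sample tracing with analytic continuation. In contrast, the plain data-driven FB iteration can have constant error until $s$ is of order $\sqrt N$, and without monotonicity every method needs $\Omega(N)$ samples in the worst case.

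## I. Introduction

Equilibrium problems with $N$ agents are commonly written as
$$\text{find }x=(x_1,\dots,x_N)\text{ such that }0\in\mathcal A_i(x_i)+\mathcal B_i(x)\text{ for all }i,$$
where $\mathcal A_i$ describes known local constraints and $\mathcal B$ is an expectation. Fabiani and Franci [1] ask how well this problem can be solved when the expectation must be replaced by a fixed, finite dataset. Their application is a charging game among electric vehicles, with ten years of daily energy prices as data.

In such an application the number of agents can grow while the dataset cannot. Moreover, an $\varepsilon$-Nash equilibrium requires that *no* agent gain more than $\varepsilon$ by deviating. We ask how many samples this guarantee costs as a function of $N$.

### A. Finite-sample guarantees and related work

The certificates in [1] come from the algorithmic stability of the FB iteration on the sample average. Martin, Fabiani and Belgioioso [2] observe that they contain a term that need not vanish as $s$ grows, and obtain consistent certificates from martingale inequalities. Recursive regularization and anchoring yield a residual $\varepsilon$ with a statistical cost of $\sigma^2/\varepsilon^2$ samples, up to logarithms, where $\sigma^2$ is the variance of the whole oracle [3]–[8].

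These guarantees are Euclidean. When each agent has noise of order one, $\sigma^2$ is of order $N$, and so is the sample size. Mou et al. [9] bound errors in seminorms, including the maximum norm, but measure the noise in the norm in which the operator contracts. Here that is again the Euclidean norm.

We borrow several ideas. The inner loop of our scheme is of SVRG type [10], and its estimator has the recursive form of STORM [11]. Revising an estimate only when fresh data contradict it is in the spirit of Lepski's method [12] and the reusable holdout [13]. Tracing the samples that an algorithm has used, and then masking them, comes from adaptive data analysis [14], [15]. Our non-monotone instance adapts the path embeddings of [16], [17].

### B. Summary of contribution

Assume bounded strategy sets, bounded oracle blocks and mean-square Lipschitz continuity.

1. We give a distributed FB scheme with a high-probability bound on the residual of every agent (Theorem 3.3). Only the mean operator must be monotone.
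2. We prove a lower bound for black-box schemes that reuse their samples freely, within $\max\{s^2,N^{1/12}\}$ calls (Theorem 4.1). This gives the rate in the abstract. It also shows that, for $e^{-\sqrt{\ln N}}\le\varepsilon\le(\ln N)^{-2}$, the number of samples such schemes need for an $\varepsilon$-equilibrium of a monotone game is
$$\Theta\big(\varepsilon^{-2}\ln N\,(\ln\ln N)^2\big).$$
Estimating all residuals at a given profile takes only $O(\varepsilon^{-2}\ln N)$ samples. In this model, finding an equilibrium is therefore strictly harder than checking one.
3. We show that the iteration of [1] can fail at every step for $s$ up to order $\sqrt N$, even under strong monotonicity (Proposition 4.4).
4. We show that convex Lipschitz games that are not monotone can require $\Omega(N/\varepsilon)$ samples, even if every sampled game is fully known and computation is free (Theorem 4.5).

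### C. Paper organization and notation

Section II states the problem and two auxiliary results. Section III analyzes the scheme, and Section IV treats games and lower bounds.

The letters $c,C$ denote positive universal constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean, $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$, and $[n]=\{1,\dots,n\}$. We write $\mathbf i=\sqrt{-1}$ and $\mathrm J_{\gamma\mathcal A}=(\mathrm{Id}+\gamma\mathcal A)^{-1}$. Standard facts on monotone operators can be found in [18].

## II. Mathematical background

### A. Problem statement

**Standing Assumption 2.1.** The operator $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_N$ has maximally monotone factors on finite-dimensional spaces. The closure $\Omega_i$ of $\operatorname{dom}\mathcal A_i$ has diameter at most $R$. □

Put $\Omega=\prod_i\Omega_i$. Since its domain is bounded, $\mathcal A$ has a zero $x^0$, which we fix.

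**Standing Assumption 2.2.** The oracle $\mathcal O$ is Borel, and for all $x,y\in\Omega$,
$$\mathbb E\,\mathcal O(x,\xi)=\mathcal B(x),\qquad \max_i\|\mathcal O_i(x,\xi)\|\le M,\qquad \mathbb E\|\mathcal O(x,\xi)-\mathcal O(y,\xi)\|^2\le L^2\|x-y\|^2 .$$
The operator $\mathcal B$ is monotone on $\Omega$, except in §IV-D. □

If $\mathcal B$ is $\mu$-strongly monotone, we write $\kappa=L/\mu$. The dataset consists of $s$ i.i.d. samples $\xi^{(1)},\dots,\xi^{(s)}$. Accuracy is measured by the agent-wise residual
$$\operatorname{res}(x)=\max_i\ \operatorname{dist}\big(0,\mathcal A_i(x_i)+\mathcal B_i(x)\big).$$

A *black-box scheme* is a randomized algorithm that knows $\mathcal A$, the constants and the dataset. It learns about $\mathcal O$ only through adaptively chosen calls $(x,j)\mapsto\mathcal O(x,\xi^{(j)})$, and it may use the same sample many times.

### B. Preliminaries

The first lemma bounds the amount by which an empirical mean exceeds a tolerance. The bound is exponentially small and also proportional to the actual variance, and we will need both properties.

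**Lemma 2.3.** Let $\bar Z$ be the average of $n$ i.i.d. copies of a vector $Z$ with mean $m$, where $\|Z-m\|\le4M$ and $\mathbb E\|Z-m\|^2\le\sigma^2$. If $\eta>0$ and $\bar\sigma\ge\max\{\sigma,2M\eta\}$, then
$$\mathbb E\big(\|\bar Z-m\|-\eta\bar\sigma\big)_+^2\le\frac{2\sigma^2}{n}e^{-n\eta^2/4}.$$

*Proof.* Following Pinelis [19], let $\varphi(u)=\cosh\|u\|$. Its Hessian is at most $\varphi(u)I$, and $\varphi(u+h)\le e^{\|h\|}\varphi(u)$. Hence, for $\|h\|\le1$,
$$\varphi(u+h)\le\varphi(u)+\langle\nabla\varphi(u),h\rangle+\|h\|^2\varphi(u).$$
Take $\lambda=n\eta/(2\bar\sigma)$. The increments $\lambda(Z-m)/n$ are centered and have norm at most one, so
$$\mathbb E\cosh(\lambda\|\bar Z-m\|)-1\le e^{\lambda^2\sigma^2/n}-1\le\frac{\lambda^2\sigma^2}{n}e^{n\eta^2/4}.$$
Now use $(v-u)_+^2\le2\lambda^{-2}e^{-\lambda u}(\cosh\lambda v-1)$, valid for $u,v\ge0$, with $u=\eta\bar\sigma$. ∎

**Lemma 2.4.** Let $f$ be entire and bounded on the strip $|\operatorname{Im}\zeta|\le y$. Suppose that $|f|\le K$ on its boundary and $|f|\le\delta$ on $(-\infty,a]$, where $0<\delta\le1\le K$. Then, for $d>0$,
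$$|f(a+d)|\le K\delta^{\omega},\qquad\omega=\tfrac2\pi e^{-\pi d/(2y)}.$$

*Proof.* In the strip slit along $(-\infty,a]$, the harmonic measure of the slit is $\frac2\pi\operatorname{Re}\arcsin e^{-\pi(\zeta-a)/(2y)}$. At $a+d$ it is at least $\omega$. Apply the maximum principle to $\ln|f|$, that is, the two-constants theorem [20]. ∎

## III. Agent-wise bounds for a data-driven FB scheme

An estimate of $\mathcal B(x)$ stops being reliable once $x$ has been moved in response to it. Estimating again with fresh data does not solve this, because the new noise moves all agents again. We therefore let each agent forget its old estimate only in proportion to how much its own oracle block has changed. New information is first estimated coarsely, and is revised only when later data contradict it.

### A. The scheme

Fix $\delta\in(0,1/2)$ and let $\Lambda=\ln(2Ns/\delta)$. For an integer $1\le T\le\Lambda$ with $s\ge3T+3$, put
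$$b=\Big\lfloor\frac{s}{3T+3}\Big\rfloor,\qquad\eta=\sqrt{\frac{32\Lambda}{Tb}},\qquad\underline\beta=\eta\sqrt T,\qquad\nu(l)=\lfloor\log_2(l+1)\rfloor .$$

**Algorithm 1: FB with lazy estimates** (for $\mu>0$).

*Initialization.* Take disjoint batches $\mathcal D_1^t,\mathcal D_2^t,\mathcal D_3^t$ of $b$ samples, for $t=0,\dots,T$. Set $x^{-1}=x^0$.

*Stage $t=0,\dots,T$.* Every agent $i$ performs the following steps.

1. Set $\beta_i^0=1$ and, for $t\ge1$,
$$\beta_i^t=\frac1{2M}\Big(\frac1b\sum_{\xi\in\mathcal D_1^t}\|\mathcal O_i(x^t,\xi)-\mathcal O_i(x^{t-1},\xi)\|^2\Big)^{1/2}\in[0,1].$$
Define $Z_i^t(\xi)=\mathcal O_i(x^t,\xi)-(1-\beta_i^t)\mathcal O_i(x^{t-1},\xi)$ and $u_i^t=5M\eta(\beta_i^t+\underline\beta)$.
2. For each $0\le j\le t$ such that $t-j+1=2^\nu$ for an integer $\nu\ge0$, let $\bar Z_i^{j,\nu}$ be the average of $Z_i^j$ over $\mathcal D_2^j\cup\dots\cup\mathcal D_2^t$. Set $Y_i^{j,0}=\bar Z_i^{j,0}$. For $\nu\ge1$, let $Y_i^{j,\nu}$ be the projection of $Y_i^{j,\nu-1}$ onto the ball with center $\bar Z_i^{j,\nu}$ and radius $2\nu u_i^j$.
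3. Set $r_i^t=\sum_{j\le t}w_i^{j,t}Y_i^{j,\nu(t-j)}$, where $w_i^{j,t}=\prod_{l=j+1}^t(1-\beta_i^l)$.
4. If $t<T$, start from $z^0=x^t$, run
$$z^{l+1}=\mathrm J_{\gamma_l\mathcal A}\big(z^l-\gamma_l[r^t+\mathcal O(z^l,\xi_l)-\mathcal O(x^t,\xi_l)]\big),\qquad\gamma_l=\frac{2}{\mu(l+4\kappa^2)},$$
over the samples $\xi_0,\dots,\xi_{b-1}$ of $\mathcal D_3^t$, and set $x^{t+1}=z^b$.

*Output.* $\hat x=\mathrm J_{\mathcal A/L}(x^T-r^T/L)$.

The scheme makes at most $2sT$ oracle calls. An agent needs only the current profile and its own blocks of $\mathcal A$ and $\mathcal O$.

### B. Finite-sample bounds

Let $e^t=r^t-\mathcal B(x^t)$, and let $y^t$ be the unique zero of $\mathcal A+\mathcal B+e^t$. We will show that $e^t$ settles geometrically in the Euclidean norm, at a value that is small in every block.

**Lemma 3.1.** Conditionally on the data used before step 4,
$$\mathbb E\|x^{t+1}-y^t\|^2\le\frac{8\kappa^2}{b}\|x^t-y^t\|^2.$$

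*Proof.* We have $y^t=\mathrm J_{\gamma_l\mathcal A}(y^t-\gamma_l[\mathcal B(y^t)+e^t])$. The bracket in step 4 exceeds this bracket by
$$[\mathcal O(z^l,\xi_l)-\mathcal O(y^t,\xi_l)]+[\mathcal O(y^t,\xi_l)-\mathcal O(x^t,\xi_l)-\mathcal B(y^t)+\mathcal B(x^t)],$$
and the second term is centered. Let $D_l=\mathbb E\|z^l-y^t\|^2$ and $v=l+4\kappa^2$. Nonexpansiveness of the resolvent gives
$$D_{l+1}\le(1-2\gamma_l\mu+2\gamma_l^2L^2)D_l+2\gamma_l^2L^2D_0\le\Big(1-\frac2v\Big)D_l+\frac{8\kappa^2}{v^2}D_0 .$$
By induction, $D_l\le8\kappa^2D_0/(l+4\kappa^2)$. ∎

Define
$$\epsilon_T=5\eta\big(2\log_2(T+1)+1\big)\big(1+(T+1)\underline\beta\big)\le C\ln(2T)\Big(\sqrt{\frac\Lambda s}+\frac{T^{3/2}\Lambda}{s}\Big).\tag{1}$$

**Lemma 3.2.** Let $\rho=e^{-\Lambda/T}$. If $17\kappa\epsilon_T\le\rho$, then $\operatorname{res}(\hat x)\le2M\epsilon_T$ with probability at least $1-\delta$.

*Proof.* We use throughout that $\rho\le1/e$ and $\epsilon_T\ge15\eta\ge15\sqrt{32/b}$.

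*Step 1: the forgetting factors.* Let
$$a_i^t=\big(\mathbb E_\xi\|\mathcal O_i(x^t,\xi)-\mathcal O_i(x^{t-1},\xi)\|^2\big)^{1/2}.$$
If $a_i^t>5M\underline\beta$, the multiplicative Chernoff bound shows that $4M\beta_i^t<a_i^t$ has conditional probability at most $\exp(-b(a_i^t)^2/(15M^2))\le e^{-\Lambda}$. Consider the modified run in which $\beta_i^t$ is raised to $a_i^t/(4M)$ whenever both inequalities hold. It agrees with the actual run except with probability $NTe^{-\Lambda}\le\delta/2$. We analyze the modified run.

The root mean square of $Z_i^t$ is at most $\sigma_i^t:=a_i^t+M\beta_i^t$, and now always $\sigma_i^t\le5M(\beta_i^t+\underline\beta)$. Put
$$h_t=\|(\sigma_i^t)_i\|_{\rm rms},\qquad d_t=\|x^t-y^t\|_{\rm rms}.$$
For $t\ge1$, the conditional mean of $(M\beta_i^t)^2$ is at most $(a_i^t)^2$. Since $8\kappa^2\le b$, Lemma 3.1 gives
$$h_0=M\sqrt N,\qquad h_t\le2L\|x^t-x^{t-1}\|_{\rm rms}\le4Ld_{t-1}.\tag{2}$$

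*Step 2: the lazy estimates.* Let $m_i^j=\mathbb E_\xi Z_i^j(\xi)$ and $X_i^{j,\nu}=(\|\bar Z_i^{j,\nu}-m_i^j\|-u_i^j)_+$. The radii in step 2 of the algorithm give
$$\|Y_i^{j,\nu}-m_i^j\|\le(2\nu+1)u_i^j+X_i^{j,\nu},\qquad\|Y_i^{j,\nu}-Y_i^{j,\nu-1}\|\le X_i^{j,\nu}+X_i^{j,\nu-1}.\tag{3}$$
The $2^\nu b$ samples in $\bar Z_i^{j,\nu}$ are independent of $x^j$, $x^{j-1}$ and $\beta^j$. Applying Lemma 2.3 conditionally and summing over $i$ yields
$$\|X^{j,\nu}\|_{\rm rms}\le\sqrt{2/b}\;\rho^{2(t-j+1)}h_j\qquad\text{whenever }2^{\nu+1}\ge t-j+1.\tag{4}$$

*Step 3: the error and its increments.* Telescoping gives $\sum_jw_i^{j,t}m_i^j=\mathcal B_i(x^t)$ and $\sum_jw_i^{j,t}\beta_i^j=1$. Hence, by (3),
$$\|e_i^t\|\le M\epsilon_T+\sum_{j\le t}X_i^{j,\nu(t-j)}.\tag{5}$$
Moreover,
$$e_i^t-e_i^{t-1}=-\beta_i^te_i^{t-1}+(\bar Z_i^{t,0}-m_i^t)+\sum_{j<t}w_i^{j,t}\big(Y_i^{j,\nu(t-j)}-Y_i^{j,\nu(t-1-j)}\big).$$
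Bound the first term by (5), using $M\beta_i^t\le\sigma_i^t$ and $\beta_i^t\le1$. Bound the last sum by (3). Every $X^{j,\nu}$ that appears satisfies the condition in (4), so
$$\|e^t-e^{t-1}\|_{\rm rms}\le(\epsilon_T+b^{-1/2})h_t+3\sqrt{2/b}\sum_{j<t}\rho^{2(t-j+1)}h_j\le2\epsilon_T\sum_{j\le t}\rho^{2(t-j)}h_j.\tag{6}$$

*Step 4: geometric decay.* Strong monotonicity and Lemma 3.1 give
$$d_0\le M\sqrt N/\mu,\qquad d_t\le\kappa\epsilon_Td_{t-1}+\|e^t-e^{t-1}\|_{\rm rms}/\mu .$$
Let $G=4\kappa M\sqrt N/\rho$. We claim that $h_t\le G\rho^t$ and $4Ld_t\le G\rho^{t+1}$. Both hold at $t=0$. If they hold before stage $t$, then (2) gives the first claim at $t$. The right side of (6) is then at most $4\epsilon_TG\rho^t$, so
$$4Ld_t\le17\kappa\epsilon_TG\rho^t\le G\rho^{t+1}.$$

*Step 5: the output.* Nonexpansiveness gives $\|\hat x-x^T\|\le3\|x^T-y^T\|$. Also,
$$L(x^T-\hat x)+\mathcal B(\hat x)-\mathcal B(x^T)-e^T\in(\mathcal A+\mathcal B)(\hat x).$$
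By (5), $\operatorname{res}(\hat x)\le M\epsilon_T+W$, where $W=6L\|x^T-y^T\|+\sum_j\|X^{j,\nu(T-j)}\|$. By (4) and Step 4,
$$\mathbb EW\le3G\rho^{T+1}=12\kappa M\sqrt Ne^{-\Lambda}.$$
Since $17\kappa\epsilon_T\le1$ and $\epsilon_T^2\ge1/s$, Markov's inequality gives $\mathbb P(W>M\epsilon_T)\le s\sqrt Ne^{-\Lambda}\le\delta/2$. ∎

**Theorem 3.3.** In each of the following cases, a black-box scheme making at most $2s\Lambda$ calls achieves the stated bound with probability at least $1-\delta$.

(i) If $\mathcal B$ is monotone,
$$\operatorname{res}(\hat x)\le C(M+LR)\ln(2\Lambda)\Big(\sqrt{\frac\Lambda s}+\frac{\Lambda^{5/2}}s\Big).$$

(ii) If $\mathcal B$ is strongly monotone, $\kappa\le s^{1/8}$ and $s\ge C\Lambda^4$,
$$\operatorname{res}(\hat x)\le CM\sqrt{\frac\Lambda s}\,\ln\Big(2+\frac\Lambda{\ln s}\Big).$$

*Proof.* (i) Take $T=\lfloor\Lambda\rfloor$, so that $\rho\ge e^{-2}$. If $s<3T+3$ or $34e^2\epsilon_T>1$, return $x^0$, whose residual is at most $M$. Otherwise put $\mu=34e^2\epsilon_TL\le L$ and run Algorithm 1 on $\mathcal O(x,\xi)+\mu(x-x^0)$. This oracle has constants $M+LR$ and $2L$, and satisfies the hypothesis of Lemma 3.2. Removing the added term changes the residual by at most $\mu R$. Now apply (1).

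(ii) Take $T=\lceil8\Lambda/\ln s\rceil$, which is at most $\Lambda$ for large $s$. Since $T^3\Lambda\le s$, (1) gives
$$\epsilon_T\le C\ln(2T)\sqrt{\Lambda/s}\le Cs^{-3/8}\ln s .$$
For large $s$ we therefore have $17\kappa\epsilon_T\le s^{-1/8}\le\rho$, and Lemma 3.2 applies. ∎

### C. Discussion on our results

The factor $\ln(2T)$ in (1) arises because the radius in step 2 must grow each time the amount of data behind an estimate doubles. It may look like a defect of this particular scheme. The next section shows that it is unavoidable for black-box schemes, even with a much larger budget of calls.

## IV. Finite-sample limits of equilibrium seeking in stochastic Nash games

### A. A stochastic Nash equilibrium problem

Agent $i$ minimizes $\mathbb J_i(x)=\mathbb EJ_i(x,\xi)+g_i(x_i)$. The first term is convex and differentiable in $x_i$, with gradient $\mathcal B_i$, and $g_i$ is proper, closed and convex. We take $\mathcal O_i=\nabla_{x_i}J_i$ and $\mathcal A_i=\partial g_i$. By convexity,
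$$\operatorname{gap}(x):=\max_i\Big[\mathbb J_i(x)-\inf_{y_i}\mathbb J_i(y_i,x_{-i})\Big]\le R\operatorname{res}(x).\tag{7}$$
A profile with $\operatorname{gap}(x)\le\varepsilon$ is an $\varepsilon$-stochastic Nash equilibrium ($\varepsilon$-SNE). In all constructions below, strategies are scalars and $g_i$ is the indicator of $[-1,1]$.

### B. A matching lower bound

**Theorem 4.1.** Let $N\ge C$ and $s\ge\ln^4N$. There is $\theta\in(0,1]$ such that, for every black-box scheme making at most $Q=\max\{s^2,N^{1/12}\}$ calls, some game
$$J_i(x,\xi)=\tfrac\theta2x_i^2-q_i(x_{-i},\xi)\,x_i,\tag{8}$$
with $|q_i|\le1$ and each map $q(\cdot,\xi)$ being $(\theta/2)$-Lipschitz, satisfies with probability at least $3/4$
$$\operatorname{gap}(\hat x)\ge c\sqrt{\frac{\ln N}s}\,\ln\Big(2+\frac{\ln N}{\ln s}\Big).$$

Every sampled pseudogradient of (8) is $(\theta/2)$-strongly monotone and $(3\theta/2)$-Lipschitz. The Standing Assumptions thus hold with $M=R=2$ and $\kappa=3$.

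The idea is to arrange the agents in levels of decreasing size. A sample that leaves a trace in the actions of one level is made useless at later levels, and the fainter the trace, the later this happens. Since there are only $s$ samples, the traces at some level must decay quickly. This forces the response of that level to be analytic and moderately bounded in a strip. By Lemma 2.4, such a response cannot change sharply enough to be correct for every agent.

Put
$$U=s^2,\qquad\Gamma=s^3,\qquad H=\Big\lfloor\frac{\ln N}{5\ln\Gamma}\Big\rfloor .$$
The construction assumes $H\ge H_0$, a large universal constant. The other case is treated at the end of the proof. Set
$$y=\sqrt{\frac{H\ln\Gamma}{2s}},\qquad\theta=\frac{y\ln H}{24\pi},\qquad\psi(u)=\operatorname{proj}_{[0,1]}\big(u+\tfrac12\big).$$
For large $N$ we have $y\le1$ and $s^{-1/2}\le\theta\le1/16$.

**Groups.** The sample $\xi$ is uniform on $[U]$. For $t=0,\dots,H$ and $p\in[U+1]$, form a group $(t,p)$ of $n_t=\Gamma^{4H-2t}$ agents, and put $\tau_t=\Gamma\sqrt{n_t}$. This uses at most $\Gamma^{4H+1}\le N$ agents. The others have $q_i=0$.

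**Tables.** For each group $(t,p)$ and each $A\subseteq[U]$, draw an independent *table* $(t,p,A)$. It consists of independent standard normals $m_i$ and $w_i^\xi$, for $i$ in the group and $\xi\in[U]$. Put $z_i^\xi=m_i+w_i^\xi$, and write $n=n_t$ when the table is fixed.

For $\xi\in[U]$, $B\subseteq[U]\setminus\{\xi\}$ and $a\in\mathbb R$, define
$$\chi_i(B,a)=\mathbf 1\{m_i\le a\}\exp\Big(\mathbf iy\Big(\sum_{\xi'\in B}w_i^{\xi'}-m_i\Big)\Big),$$
$$v_i(\xi,B,a)=\chi_i(B,a)\big(e^{\mathbf iyw_i^\xi}-e^{-y^2/2}\big).$$

**Scores.** For fixed $\xi$, list the vectors $\pm\operatorname{Re}v(\xi,B,a)$ and $\pm\operatorname{Im}v(\xi,B,a)$. Index them by $B$, by the number of $m_i\le a$, and by these four choices. Add an independent $\mathcal N(0,I/n)$ perturbation to each listed vector. The *score* of $\xi$ in the table is
$$\operatorname{sc}_\xi(x)=\frac1{3\sqrt n}\max\Big\{0,\ \max_{\tilde v}\sum_i\tilde v_i\psi(x_i)\Big\},$$
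where $\tilde v$ ranges over the perturbed list. If all perturbations have norm at most $2$, every score is $1$-Lipschitz and at most $\sqrt n$.

**The game.** Starting from $\alpha^0_\xi=0$, define recursively the following functions of $x$:
$$A_{t,p}=\{\xi:\alpha_\xi^t>2p\tau_t\},\qquad\Delta_{t,p}=\min_\xi|\alpha_\xi^t-2p\tau_t|,$$
$$\alpha_\xi^{t+1}=\max\Big\{\alpha_\xi^t,\ \max_p\min\big\{\Delta_{t,p},\operatorname{sc}_\xi^{(t,p,A_{t,p})}\big\}\Big\}.$$
For $i$ in group $(t,p)$, use the table $(t,p,A_{t,p}(x))$ and set
$$q_i(x,\xi)=\min\{1,\Delta_{t,p}/\tau_t\}\ \mathbf 1\{\xi\notin A_{t,p}\}\ \operatorname{sign}(z_i^\xi).$$
This depends only on the agents of levels before $t$.

Suppose all perturbations have norm at most $2$. If the $\alpha_\xi^t$ are $1$-Lipschitz and $A_{t,p}(x)\ne A_{t,p}(x')$, then $\Delta_{t,p}(x)+\Delta_{t,p}(x')\le\|x-x'\|$. It follows by induction that all $\alpha_\xi^t$ are $1$-Lipschitz, and that $q_i$ is $(1/\tau_t)$-Lipschitz. Thus $q(\cdot,\xi)$ has Lipschitz constant at most $\sqrt{(H+1)(U+1)}/\Gamma\le\theta/2$, as required.

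Oracle calls leak information about the tables through the scores, and we now bound this leak. Let $S\subseteq[U]$ be the set of sampled values. For a fixed table $(t,p,A)$, let $\mathcal F$ be generated by the dataset, the scheme's coins, all other tables with their perturbations, and this table's rows $z^\xi$ for $\xi\in S\setminus A$.

**Lemma 4.2.** There is a profile $\tilde x$, determined by $\mathcal F$ and fresh independent randomness, with the following property. For every event $\mathcal E(x)$ determined by $x$, $\mathcal F$ and the variables $(m,w)$ of the table,
$$\mathbb P(\mathcal E(\hat x))\le\exp(\Gamma^{H/2+2})\,\mathbb P(\mathcal E(\tilde x)).$$

*Proof.* Each reply is determined by $\mathcal F$ and the $U$ scores of this table at the queried point. Each score is attained at one of at most $4n2^U$ indices, counting the value zero. Fix a sequence of indices, one per score and call, and run the scheme with scores computed from these indices. One of the at most $(4n2^U)^{QU}$ sequences reproduces the true run.

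For a fixed sequence, orthonormalize successively the vectors $(\psi(x_i))_i$ that are paired with the same $\tilde v$. Each evaluation then reveals at most one new coordinate of $\tilde v$. Given $\mathcal F$, $(m,w)$ and the past, $\sqrt n$ times this coordinate is normal, with variance one and mean of modulus at most $2n$. Its density is therefore at most $Cn^2$ times the standard Cauchy density.

Define $\tilde x$ by choosing the indices uniformly and replacing these scaled coordinates with independent Cauchy variables. The scheme is extended arbitrarily to replies it could not otherwise receive. Then
$$\mathbb P(\mathcal E(\hat x))\le(Cn^32^U)^{QU}\,\mathbb P(\mathcal E(\tilde x)).$$
Finally $Q\le\Gamma^{H/2}$, so the logarithm of this factor is at most $CQs^4\le\Gamma^{H/2+2}$. ∎

*Proof of Theorem 4.1.* Write $\psi_i=\psi(\hat x_i)$. For a fixed table put $\langle v\rangle=\frac1n\sum_i\psi_iv_i$, and let
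$$\iota=\Gamma^{H/2}/\sqrt n\le\Gamma^{-H/2},\qquad s'=|S\setminus A|,\qquad\bar q_i=\frac1U\sum_{\xi\notin A}\operatorname{sign}(z_i^\xi).$$
Given $\mathcal F$, the $m_i$ are independent normals with mean $\sum_{\xi\in S\setminus A}z_i^\xi/(s'+1)$ and variance $1/(s'+1)$. Their conditional distribution functions $\Phi_i$ extend to entire functions that are bounded on horizontal strips. Define
$$f(\zeta)=\frac1n\sum_i\psi_i\Phi_i(\zeta).$$
Shifting the argument of the normal density by $\mathbf iy$ gives
$$\Phi_i(a+\mathbf iy)=e^{(s'+1)y^2/2}\,\mathbb E[\chi_i(S\setminus A,a)\mid\mathcal F].\tag{9}$$

*Step 1: concentration.* With probability at least $0.99$, all perturbations have norm at most $2$, and the following statements hold in every table.

- (a) $|\langle v(\xi,B,a)\rangle|\le\iota$ for all $\xi\notin S$ and all $B,a$.
- (b) $|f(a)-\langle\mathbf 1\{m\le a\}\rangle|\le\iota$ for $a\in\{-8\theta,16\theta\}$.
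- (c) $|e^{-(s'+1)y^2/2}f(a+\mathbf iy)-\langle\chi(S\setminus A,a)\rangle|\le\iota$ at the $n-1$ points $a$ where $\sum_i\Phi_i(a)$ is an integer.
- (d) If $|A|\le s$, at least a fraction $\theta$ of the group has $m_i\le16\theta$ and $\bar q_i\ge\theta$. At most a fraction $2\Gamma^{-H/2}$ has $m_i\le-8\theta$ and $\bar q_i>-\theta$.

To prove (a)–(c), first replace $\hat x$ by $\tilde x$. For (a), condition on everything that enters except the row $w^\xi$. For (b) and (c), condition on $\mathcal F$ and $\tilde x$, and use (9). In each case Hoeffding's inequality bounds the probability of a single violation by $4\exp(-\Gamma^H/16)$. There are at most $e^{CU}$ inequalities, so Lemma 4.2 and a union bound give the claim for $\hat x$.

For (d), given $m_i\ge8\theta$, the mean of $\bar q_i$ is at least $2\theta$. Hence $\bar q_i<\theta$ has probability at most $e^{-U\theta^2/2}\le1/N$. The symmetric statement holds for $m_i\le-8\theta$. Also $\mathbb P(8\theta\le m_i\le16\theta)\ge1.9\theta$. Now apply Hoeffding's inequality across agents and a union bound. Finally, each perturbation exceeds $2$ in norm with probability at most $e^{-n/2}$.

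We work on this event from now on.

*Step 2: a level with quickly decaying traces.* There are $U$ numbers $\alpha_\xi^t(\hat x)$ and $U+1$ thresholds at spacing $2\tau_t$. So each level has a group $p_t$ with $\Delta_{t,p_t}(\hat x)\ge\tau_t$. Put $A_t=A_{t,p_t}(\hat x)$.

By (a), all scores of values $\xi\notin S$ are below $\tau_H$. Since $2(U+1)\tau_{t+1}\le\tau_t$, we obtain
$$\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_H\subseteq A_{H+1}:=S .$$
Let $k=2s/H$, and choose $t\in\{0,\dots,H\}$ maximizing $|A_t|-kt$. Then $t\le H/2$, and
$$|A_{t+j+1}\setminus A_t|\le k(j+1)\qquad(0\le j\le H-t).\tag{10}$$

Fix the table $(t,p_t,A_t)$. If $1\le j\le H-t$ and $\xi\notin A_{t+j}$, then
$$\operatorname{sc}_\xi(\hat x)\le\alpha_\xi^{t+j}(\hat x)\le\tau_{t+j-1}=\Gamma^{2-j}\sqrt n .$$
Removing the perturbations gives
$$|\langle v(\xi,B,a)\rangle|\le10\,\Gamma^{2-j}\qquad\text{for all }B,a.\tag{11}$$
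For $j=0$ this bound is trivial.

*Step 3: a bound in the strip.* List $S\setminus A_t$ as $\xi_1,\dots,\xi_{s'}$, in order of entry into the sets $A_{t+j}$. Telescoping gives
$$e^{s'y^2/2}\chi(S\setminus A_t,a)=\chi(\emptyset,a)+\sum_{l=1}^{s'}e^{ly^2/2}\,v(\xi_l,\{\xi_1,\dots,\xi_{l-1}\},a).$$
If $\xi_l\in A_{t+j+1}\setminus A_{t+j}$, then (10) and $ky^2=\ln\Gamma$ give $e^{ly^2/2}\le\Gamma^{(j+1)/2}$. By (11),
$$e^{s'y^2/2}|\langle\chi(S\setminus A_t,a)\rangle|\le1+10s\Gamma^{5/2}\le\Gamma^3 .$$
We have $e^{(s'+1)y^2/2}\le2\Gamma^{H/4}$. By (9), $f(a+\mathbf iy)$ therefore varies by at most $2\Gamma^{H/4}/n$ on each of the $n$ intervals cut out by the points in (c). Using (c) and conjugation symmetry, we conclude that
$$|f|\le\Gamma^4\quad\text{on the lines }\operatorname{Im}\zeta=\pm y.$$

*Step 4: contradiction.* Suppose that $\operatorname{gap}(\hat x)<\theta/8$. An agent of the selected group has expected cost $\frac\theta2x_i^2-\bar q_ix_i$. So $\bar q_i\le-\theta$ forces $\psi_i=0$, and $\bar q_i\ge\theta$ forces $\psi_i=1$. By (b) and (d),
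$$f(-8\theta)\le3\Gamma^{-H/2}\le\Gamma^{-H/3},\qquad f(16\theta)\ge\theta-\iota\ge\Gamma^{-1}.$$
On the real line $f$ is nonnegative and nondecreasing. Lemma 2.4 with $d=24\theta$ has $\omega=\frac2\pi H^{-1/2}$, and gives
$$\Gamma^{-1}\le\Gamma^{4-2\sqrt H/(3\pi)}.$$
This is false for $H\ge H_0$. Hence $\operatorname{gap}(\hat x)\ge\theta/8$ on the event of Step 1. By averaging, there is a fixed admissible realization of the tables for which this holds with probability at least $3/4$. The value $\theta/8$ has the stated order.

*The case $H<H_0$.* Here $\ln N/\ln s$ is bounded. Put $\theta^2=\ln N/(6s)$ and $q_i=\xi_i$. The $\xi_i$ are independent signs with means $\theta\sigma_i$, where $\sigma$ is uniform on $\{\pm1\}^N$. A gap below $\theta/2$ requires $\operatorname{sign}\hat x_i=\sigma_i$ for all $i$.

The two possible laws of $\xi_i$ have Kullback–Leibler divergence at most $3\theta^2$. By the Bretagnolle–Huber inequality [21], the Bayes error for each sign is at least $\frac14e^{-3s\theta^2}=\frac14N^{-1/2}$. The $N$ problems are independent, so all signs are correct with probability at most $e^{-\sqrt N/4}$. ∎

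Combining Theorems 3.3 and 4.1 with (7) gives the main conclusion.

**Corollary 4.3.** Consider games with $M=R=2$, $L\le2$ and $N\ge C$, and black-box schemes that make at most $\max\{s^2,N^{1/12}\}$ calls and succeed with probability at least $3/4$.

(i) For strongly monotone games with $\kappa\le3$ and $C\ln^4N\le s\le N$, the minimax gap and the minimax residual are both
$$\Theta\bigg(\sqrt{\frac{\ln N}{s}}\,\ln\Big(2+\frac{\ln N}{\ln s}\Big)\bigg).$$

(ii) For monotone games and $e^{-\sqrt{\ln N}}\le\varepsilon\le(\ln N)^{-2}$, the sample complexity of an $\varepsilon$-SNE is $\Theta(\varepsilon^{-2}\ln N(\ln\ln N)^2)$. □

### C. The plain data-driven FB iteration

No sharper analysis of the iteration in [1] could give these rates. That iteration is
$$x^{k+1}=\mathrm J_{\gamma\mathcal A}\Big(x^k-\frac\gamma s\sum_{j=1}^s\mathcal O(x^k,\xi^{(j)})\Big),\qquad0<\gamma<2\mu/L^2.\tag{12}$$

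**Proposition 4.4.** Let $d=N-1$ and $s\le\sqrt d/2$. There are a starting point and a game with $M=R=2$, whose sampled pseudogradients have $\mu=1/2$ and $L=2$, with the following property. With probability at least $1-se^{-d/(8s)}$, the iterates (12) satisfy $\operatorname{gap}(x^k)\ge1/8$ for all $k$ and all admissible $\gamma$.

*Proof.* Let $\xi$ be uniform on $\{\pm1\}^d$, and take
$$J_i=\tfrac12x_i^2-\xi_ix_i\quad(i\le d),\qquad J_N=\tfrac12x_N^2-x_N\operatorname{proj}_{[-1,1]}\big(\langle\xi,x_{-N}\rangle/\sqrt d\big).$$
The projected term is $1$-Lipschitz in $x_{-N}$, which gives the stated constants. By symmetry, agent $N$ has expected cost $x_N^2/2$.

Start from $(0,\dots,0,1)$, and let $\bar\xi$ be the sample mean. Then $x_{-N}^k=(1-(1-\gamma)^k)\bar\xi$. Each $\langle\xi^{(j)},\bar\xi\rangle/\sqrt d$ has mean $\sqrt d/s\ge2$. By Hoeffding's inequality, all $s$ of these numbers are at least $1$ with the stated probability. On this event,
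$$1-x_N^{k+1}\le(1-\gamma)(1-x_N^k)+\gamma(1-\gamma)^k .$$
Since $\gamma<1/4$, we get $1-x_N^k\le k\gamma(1-\gamma)^{k-1}\le1/(e(1-\gamma))<1/2$. ∎

### D. Games without monotonicity

The last result puts no restriction on access to the sampled games or on computation.

**Theorem 4.5.** Let $N\ge C$ and $0<\varepsilon\le c$. There are known costs $J_i(x,\xi)$, convex in $x_i$, with $|\nabla_{x_i}J_i|\le2$ and $C$-Lipschitz sampled pseudogradients, such that the following holds. For every method using $s\le cN/\varepsilon$ samples, there is a distribution under which it returns an $\varepsilon$-SNE with probability at most $e^{-cN}$.

*Proof.* We place all approximate equilibria at the end of an exponentially long path, and let each sample reveal a small fraction of its links. Put $d=\lfloor N/2\rfloor$, $|x|=\|x\|/\sqrt d$ for $x\in\mathbb R^d$, and $r=10^{-3}$.

*Step 1: the path.* By Hoeffding's inequality there are $\lfloor e^{d/144}\rfloor$ codewords in $\{\pm1\}^d$ whose pairwise inner products are at most $d/6$ in modulus. By Gershgorin's theorem, any combination of at most four codewords satisfies $|\sum a_jP_j|^2\ge\frac12\sum a_j^2$.

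Arrange them in $V+1=\lfloor e^{d/144}/7\rfloor$ fixed *arcs* of seven points, and replace the first point of arc $0$ by the origin. An ordering of the other arcs gives points $P_0=0,P_1,\dots,P_K$, with $K=7V+6$, and the curve
$$\phi(t)=\sum_j(1-|t-j|)_+P_j,\qquad t\in[0,K].$$
Call the $V$ segments that join consecutive arcs *links*. We have
$$\tfrac16\min\{1,|t-t'|\}\le|\phi(t)-\phi(t')|\le2|t-t'|,\tag{13}$$
$$|\phi(t)-\lambda\phi((t-2)_+)|\ge\tfrac12\qquad(t\ge1,\ 0\le\lambda\le1).\tag{14}$$
For the lower bound in (13), the coefficients with index at least $l\ge1$ sum to $\operatorname{proj}_{[0,1]}(t-l+1)$. One of these sums changes by at least $\frac12\min\{1,|t-t'|\}$ between $t$ and $t'$, and at most four coefficients change. For (14), the two points involve disjoint sets of codewords.

*Step 2: a map that follows the path.* For a set $E$ of links, let $I_E$ be $[0,K]$ with the open parameter intervals of all other links removed. For $x\in[-1,1]^d$, let $D=\min_{t\in I_E}|x-\phi(t)|$, attained at $t^*$. If $D<4r$, define
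$$\vartheta=\min\{t+12|x-\phi(t)|:\ t\in I_E,\ |x-\phi(t)|\le1/13\}.$$
By (13), the feasible $t$ lie in an interval of length less than one, and hence in one component $I$ of $I_E$. They satisfy $|t-t^*|\le6(|x-\phi(t)|+D)$. Consequently $t^*\le\vartheta\le t^*+12D$, and every minimizer has $|x-\phi(t)|\le3D<1/13$. Thus $\vartheta$ is locally $12$-Lipschitz, and $I$ is locally constant.

Set $f_E(x)=0$ if $D\ge3r$, and otherwise
$$f_E(x)=\min\{1,3-D/r\}\ \phi\big(\operatorname{proj}_I(\vartheta+\max\{2-2D/r,-2\})\big).$$
This is a $C$-Lipschitz self-map of the cube. It is unchanged if the parameter of a component is shifted. So it depends only on $E$, viewed as a set of ordered pairs of arcs.

For fixed $x$, the parameters with $|x-\phi(t)|\le1/13$ lie in an interval of length less than one. The value $f_E(x)$ depends only on the part of $I_E$ within $2.1$ of this interval. Since links are six units apart, it depends on the presence of at most one link.

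Let $f$ be the map with all links present. We claim that
$$|x-f(x)|\le r/2\quad\Longrightarrow\quad f(x)=P_K.\tag{15}$$
If $f(x)$ is off the curve, then $2r<D<3r$ and $\vartheta>2$. In that case (13) and (14) give $|x-f(x)|\ge\frac12-25D>r/2$. So $f(x)$ is on the curve, and $D\le r/2$. Then $f(x)=\phi(t')$ with $t'\ge\min\{K,t^*+1\}$ and $|\phi(t')-\phi(t^*)|\le r$. By (13), $t'=K$.

*Step 3: the game.* Let $p=32\varepsilon/r^2\le1/2$. A sample is a set $E$ containing each link independently with probability $p$. For $i\le d$, two agents choose $x_i$ and $x_i'$, with respective costs
$$\tfrac p2(x_i-x_i')^2,\qquad\tfrac p2(x_i')^2-x_i'\,[f_E(x)-(1-p)f_\emptyset(x)]_i .$$
Any remaining agent has zero cost. The bounds on the gradients follow from Step 2.

Because $f_E(x)$ depends on at most one link, $\mathbb Ef_E=pf+(1-p)f_\emptyset$. The second expected cost is therefore $\frac p2(x_i'-f_i(x))^2$, up to a term independent of $x_i'$. At an $\varepsilon$-SNE we get $|x-f(x)|\le2\sqrt{2\varepsilon/p}=r/2$. By (15), such a profile identifies the last arc.

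*Step 4: the last arc is hidden.* Choose the ordering uniformly. The number $X$ of links absent from all samples is binomial with parameters $V$ and $(1-p)^s\ge e^{-2ps}$. The observed links form $X+1$ chains. All orderings of the $X$ chains that do not contain arc $0$ have the same likelihood. The success probability is therefore at most
$$\mathbb E\frac2{X+1}\le\frac{2e^{2ps}}{V+1},$$
which is at most $e^{-cN}$ when $s\le cN/\varepsilon$ and $N$ is large. ∎

## V. Conclusion and outlook

In monotone games with bounded strategy sets and bounded, mean-square Lipschitz oracles, one dataset can support a guarantee for every member of a much larger population. Corollary 4.3 gives the exact order of the cost for black-box schemes in the stated ranges. Monotonicity cannot be dropped, and the plain sample-average iteration does not achieve this cost.

Two limitations remain. The second logarithmic factor in Theorem 4.1 is proved only under the budget of oracle calls. For methods that know the sampled maps completely, the last paragraph of its proof gives just $\sqrt{\ln N/s}$. Also, our bounds do not determine the optimal rate for $s$ below order $\ln^4N$. The constants have not been optimized, so the results describe scaling and are not numerical certificates for small datasets.

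## References

[1] F. Fabiani and B. Franci, "Finite-sample guarantees for data-driven forward-backward operator methods," arXiv:2512.19172, 2025.

[2] A. Martin, F. Fabiani, and G. Belgioioso, "Finite-sample guarantees for data-driven operator splitting methods via martingale inequalities," arXiv:2609.16353, 2026.

[3] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," arXiv:1801.02982, 2018.

[4] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," arXiv:1902.04686, 2019.

[5] L. Chen and L. Luo, "Near-optimal algorithms for making the gradient small in stochastic minimax optimization," *J. Mach. Learn. Res.*, vol. 25, 2024.

[6] Y. Ji, G. Lan, and J. Zhu, "Computation of strong solutions to stochastic variational inequalities," arXiv:2609.04188, 2026.

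[7] S. Lee and D. Kim, "Accelerated algorithms for stochastic monotone inclusions with fixed queries," arXiv:2609.35631, 2026.

[8] T. Yoon and N. Loizou, "Dual-anchor acceleration is near-optimal for stochastic monotone root-finding," arXiv:2609.36033, 2026.

[9] W. Mou, K. Khamaru, M. J. Wainwright, P. L. Bartlett, and M. I. Jordan, "Optimal variance-reduced stochastic approximation in Banach spaces," arXiv:2201.08518, 2022.

[10] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *NeurIPS*, 2013.

[11] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," in *NeurIPS*, 2019.

[12] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[13] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "The reusable holdout: Preserving validity in adaptive data analysis," *Science*, vol. 349, 2015.

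[14] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," in *FOCS*, 2014.

[15] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," in *COLT*, 2015.

[16] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, 1989.

[17] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," in *FOCS*, 2016.

[18] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[19] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

[20] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
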